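# Factored DRO under Hidden Features: Exact Guarantees and a Universal Collapse to Joint KL Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored and rectangular uncertainty sets give each source of distribution shift its own radius, which makes them less conservative than a single joint ball. Their guarantees assume that the recorded context is the whole context. We determine what remains when the environment may also have unrecorded features.

For KL radii and any horizon, we characterize exactly the shifts that can occur: relative entropy must respect the accumulated budget at every stopping time. The worst-case value is the usual nested dual, with its dual variables constrained to be nonincreasing.

Our main result is that the choice of divergence disappears over long horizons. In a uniformly mixing Markov decision process, every rectangular set defined through likelihood ratios has the same limiting guarantee as a *joint KL* ball, provided its largest one-step relative entropy is finite. This covers KL, χ², Rényi, CVaR and marginal sensitivity sets. Exponential-utility control is asymptotically optimal for all of them, and a single environment, which no experiment can tell from the nominal one, holds every policy to this value. We also give a learning rule for continuous contexts that stays valid under any misspecification of the function approximator.

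## 1 Introduction

A policy learned from historical data is often deployed in an environment that has changed. Distributionally robust optimization (DRO) protects against this by maximizing the worst-case value over an uncertainty set. For contextual bandits, Si et al. [2020] use one KL ball around the joint law of contexts and rewards. Mu et al. [2022] observe that this can be conservative, and degenerate for binary rewards. Their Factored DRO gives separate radii to the context law and the conditional reward law. The same idea, with one radius per transition, gives the rectangular sets of robust reinforcement learning.

Consider the voter outreach problem that motivates Mu et al. An expert may believe that the electorate will change moderately, while each kind of voter will respond to a letter almost as before. But the kinds of voter in that belief need not match the columns in the dataset. If political interest was never recorded, a change in the share of interested voters looks like a change in the reward law. This raises two questions. **(a)** What does a factored assumption guarantee when some features are missing? **(b)** Does it still give more than the joint assumption?

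We answer both, and make three contributions.

I. For KL radii and any horizon, we find the exact set of shifts that a deterministic policy can face (Theorem 1) and a dual formula for its worst-case value (Theorem 2). For bandits, this is the dual of Mu et al. with one added constraint, $\alpha_c\le\alpha_x$.

II. We prove a universality theorem (Theorem 3). Over long horizons a rectangular set matters only through one number, its largest relative entropy. The optimal guarantee converges to that of joint KL-DRO with this radius per step.

III. We turn the dual into a learning rule for continuous contexts, with a finite-sample guarantee that requires no accuracy from the function approximator (Theorem 4).

## 2 Related Works

Joint KL sets for bandits are studied by Si et al. [2020] and Kallus et al. [2022]. The factored model has been extended to transport costs [Shen et al., 2024, Luong et al., 2026]. Wang et al. [2025] treat reward shifts with continuous contexts, under rate conditions on nuisance estimates. These works place the radii on recorded variables.

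Duchi et al. [2020] bound worst-case subpopulation loss in the presence of unmeasured variables, and note that the joint objective is always a valid bound. Bennett et al. [2024] give sharp off-policy bounds for a rectangular sensitivity model. Namkoong et al. [2020] show that confounding can be severe in sequential problems. Our hidden features never influence the logged actions, so there is no confounding.

Rectangular sets go back to Epstein and Schneider [2003], Iyengar [2005] and Nilim and El Ghaoui [2005]; see also Pichler and Shapiro [2021]. The competing model has one entropy budget or penalty, and is dual to exponential-utility control [Howard and Matheson, 1972, Hansen et al., 2006, Osogami, 2012]. Worst-case criteria are known to depend on when information arrives [Li, 2020]. To our knowledge, neither the characterization in Theorem 1 nor the passage from the first model to the second in Theorem 3 has appeared before.

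Our proofs borrow several ideas. Pairs of i.i.d. laws can be converted into one another at a rate set by relative entropy [Buscemi et al., 2019, Wang and Wilde, 2019]. Theorem 3 needs a causal conversion that preserves the nominal law exactly and works against all policies at once. We control it with a multiplier driven by a running balance, as in queueing [Neely, 2010]. Monotone multipliers are familiar from borrowing constraints [He and Pagès, 1993], and martingale domination from sequential testing [Ramdas et al., 2020]. Jin et al. [2022] and Ji et al. [2023] use weak duality to obtain bounds that survive misspecification.

## 3 Preliminaries

At each stage $t=1,\dots,T$, a policy chooses an action $A_t$ from a finite set and then records $Z_t\sim p_t(\cdot\mid Z_{<t},A_{\le t})$. Policies may randomize and use the whole recorded history. The return $G\in[0,1]$ is a function of the recorded trajectory, whose law under $\pi$ is $P^\pi$. All spaces are standard Borel.

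A contextual bandit has $T=2$, a dummy first action, $Z_1=X$ and $Z_2=G=R$.

**Uncertainty sets:** An uncertainty set $\mathcal L$ is a collection of laws of nonnegative random variables $\ell$ with mean one. A law $q$ is *admissible* for $p$ if $q\ll p$ and the law of $\ell=dq/dp$ under $p$ lies in $\mathcal L$. We assume that $\mathcal L$ is nonempty and satisfies data processing: replacing $\ell$ by a conditional expectation keeps its law in $\mathcal L$. Every $f$-divergence ball of absolutely continuous laws qualifies. The *capacity* of $\mathcal L$ is

$$\sup_{\ell\,:\,\mathrm{law}(\ell)\in\mathcal L}\mathbb E[\ell\log\ell].$$

| Uncertainty set | Capacity |
|---|---|
| KL, or Rényi of order $m>1$, at most $\delta$ | $\delta$ |
| $\chi^2\le\rho$ | $\log(1+\rho)$ |
| $\ell\le\Lambda$ (CVaR) | $\log\Lambda$ |
| $1/\Lambda\le\ell\le\Lambda$ (marginal sensitivity) | $\frac{\Lambda-1}{\Lambda+1}\log\Lambda$ |

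Table 1: Capacities. In the first three rows, monotonicity of Rényi divergence gives the upper bound, and a two-point law with one atom at zero attains it. In the last row, convexity shows that the law on the two endpoints is extremal.

Stage $t$ has a set $\mathcal L_t$ with capacity $\delta_t$. We write $\Delta_t=\delta_1+\dots+\delta_t$ and $\Delta_0=0$. For bandits, $(\delta_1,\delta_2)=(\delta_x,\delta_c)$.

**Hidden features:** A *refinement* is an environment that generates pairs $(Z_t,U_t)$ from kernels $\tilde p_t(\cdot\mid Z_{<t},U_{<t},A_{\le t})$, and in which every policy $\pi$ still produces the recorded law $P^\pi$. No amount of logged or online data distinguishes a refinement from the nominal environment. An *admissible shift* replaces each $\tilde p_t$ by a kernel that is admissible for it at every history.

We compare three values.

- The factored value $V(\pi)$ is the infimum of the expected return over admissible shifts, with no hidden features. For bandits with KL sets, it is the objective of Mu et al.
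- The value $W(\pi)$ is the infimum over all refinements and their admissible shifts. It is the sharp guarantee when the radii are correct but the recorded context may be incomplete.
- The joint value is $J(\pi)=\inf\{\mathbb E_QG:\mathrm{KL}(Q\|P^\pi)\le\Delta_T\}$.

The chain rule and data processing give

$$J(\pi)\le W(\pi)\le V(\pi).\tag{1}$$

## 4 Policy Evaluation and Learning under Hidden Features

We state the results with proof sketches. Complete proofs are in the appendix.

### 4.1 Policy Evaluation

Fix a deterministic policy $\pi$ and write $P=P^\pi$. Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Stopping times refer to this filtration and take values in $\{1,\dots,T\}$. For $Q\ll P$, let $L_t$ be the density of $Q$ on $\mathcal F_t$.

**Theorem 1** (Exact set of recorded shifts). *Let each $\mathcal L_t$ be the KL ball of radius $\delta_t\ge0$. A recorded law $Q$ arises from an admissible shift of some refinement if and only if*

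$$\mathrm{KL}\big(Q|_{\mathcal F_\tau}\,\|\,P|_{\mathcal F_\tau}\big)\le\mathbb E_Q[\Delta_\tau]\quad\text{for every stopping time }\tau.\tag{2}$$

*For Rényi balls of order $m\in(1,\infty)$, the condition is $Q\ll P$ and $\mathbb E_P[L_\tau^m e^{-(m-1)\Delta_\tau}]\le1$ for every $\tau$. In both cases, one real hidden feature per stage suffices.*

*Proof sketch:* Admissibility says that a convex function of the likelihood ratio is a supermartingale, which gives necessity. Conversely, (2) yields a martingale that dominates this function. We reveal the future continuously and stop when the two meet. The likelihood ratio at that moment is the hidden feature.

Thus hidden features let the adversary save unused budget for later stages, but never borrow against them. For a bandit, $\tau=1+\mathbb 1\{X\in E\}$ for some set $E$. Maximizing over $E$ turns (2) into

$$\mathrm{KL}(Q_X\|P_X)+\mathbb E_{Q_X}\Big[\big(\mathrm{KL}(Q_{R|X}\|P_{R|X})-\delta_c\big)_+\Big]\le\delta_x.\tag{3}$$

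Call $\alpha=(\alpha_1,\dots,\alpha_T)$ *ordered* if each $\alpha_t$ is $\mathcal F_{t-1}$-measurable, $\alpha_1\ge\dots\ge\alpha_T$, and $\alpha_T$ is bounded away from zero. In particular, $\alpha_1$ is a constant. Define

$$v_T^\alpha=G,\qquad v_{t-1}^\alpha=-\alpha_t\log\mathbb E_P\big[e^{-v_t^\alpha/\alpha_t}\mid\mathcal F_{t-1}\big]-\alpha_t\delta_t.\tag{4}$$

**Theorem 2** (Strong duality). *For KL sets and deterministic $\pi$, $W(\pi)=\sup_{\alpha\text{ ordered}}v_0^\alpha$. For a bandit,*

$$W(\pi)=\sup_{\alpha_x>0}\Big\{-\alpha_x\log\mathbb E\big[e^{-\bar R(X;\alpha_x)/\alpha_x}\big]-\alpha_x\delta_x\Big\},\tag{5}$$

$$\bar R(x;\alpha_x)=\sup_{0<\alpha_c\le\alpha_x}\Big\{-\alpha_c\log\mathbb E\big[e^{-R/\alpha_c}\mid x,\pi(x)\big]-\alpha_c\delta_c\Big\}.\tag{6}$$

*Proof sketch:* Attach a multiplier to each stopping time in (2). The total weight of the times that have not stopped before $t$ is $\alpha_t$.

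Removing the constraint $\alpha_c\le\alpha_x$ gives the factored dual of Mu et al. Forcing $\alpha_c=\alpha_x$ gives the joint dual.

### 4.2 Policy Learning

We now consider a Markov decision process with kernel $p(\cdot\mid z,a)$, fixed initial state $Z_0$, rewards $r\in[0,1]$ and return $G=\frac1T\sum_t r(Z_{t-1},A_t)$. Every stage has the same set $\mathcal L$, which need not be a KL ball.

**Assumption 1** (Uniform mixing). *There is $c>0$ such that $p(\cdot\mid z,a)\ge c\,p(\cdot\mid z',a')$ for all $z,a,z',a'$.*

This holds for finite models with positive transition probabilities. It also holds for continuous models whose transition densities are bounded above and away from zero. Put $H=c^{-2}$. The exponential-utility Bellman equation

$$g_\alpha+h_\alpha(z)=\max_a\Big\{r(z,a)-\alpha\log\int e^{-h_\alpha(z')/\alpha}\,p(dz'\mid z,a)\Big\}\tag{7}$$

has a bounded solution for every $\alpha>0$ (Lemma 5). Let $\pi_\alpha$ be a greedy stationary policy, and define

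$$\gamma(\delta)=\sup_{\alpha>0}\{g_\alpha-\alpha\delta\}.$$

**Theorem 3** (Universality of joint KL robustness). *Suppose Assumption 1 holds and $\mathcal L$ has capacity $\delta\in(0,\infty)$.*

*(a) We have $|\sup_\pi J(\pi)-\gamma(\delta)|\le H/T$. For every $\alpha>0$,*

$$W(\pi_\alpha)\ge g_\alpha-\alpha\delta-H/T.$$

*(b) Let $\nu\in\mathcal L$ have finite support and $\delta_\nu=\int u\log u\,\nu(du)>0$. For each $T\ge2$, there are one refinement and one admissible shift under which every policy satisfies*

$$\mathbb E[G]\le\gamma(\delta_\nu)+C\sqrt{\log T/T}.$$

*The constant $C$ depends only on $c$ and $\nu$. The bound holds even for policies that observe the past hidden features.*

*(c) Consequently,*

$$\lim_{T\to\infty}\sup_\pi W(\pi)=\lim_{T\to\infty}\sup_\pi J(\pi)=\gamma(\delta).$$

*For every set in Table 1, the error is $O(\sqrt{\log T/T})$.*

*Proof sketch:* The shift changes only the law of a sequence of independent hidden coins. Their log likelihood ratio builds up a balance at rate $\delta_\nu$. When the balance is large, the environment spends it by tilting the recorded transition. Large balances are so rare before the shift that a small correction on the other hidden histories restores the nominal kernel exactly. The strength of the tilt changes slowly with the balance, which lets us sum (7) along the trajectory of any policy.

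Part (b) does not need finite capacity. Total variation and Hellinger balls of any positive radius have infinite capacity, so their limiting guarantee is at most $\gamma(\delta)$ for every $\delta$.

Appendix A.5 gives three extensions.

- Features that are erased every $N$ stages already force the value to within $C\sqrt{\log N/N}$ of $\gamma(\delta_\nu)$.
- The same limit holds for normalized discounted returns as the discount factor tends to one.
- Suppose a deterministic bandit policy is deployed for many rounds, with hidden features that may persist between rounds. Its guarantee converges to the joint objective of Si et al. with radius $\delta_x+\delta_c$.

## 5 Practical Algorithm with Function Approximation

We return to the bandit with KL sets. For continuous contexts, Mu et al. plug estimated conditional moments into their dual, and note that their convergence guarantees may no longer apply. Ordering the dual variables gives a guarantee for any approximator.

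A *critic* $f$ consists of ordered dual variables $(\alpha_x,\alpha_c(\cdot))$, a number $\hat v_0$ and a bounded function $\hat v_1(\cdot)$. The last two are guesses for the values in (4). Set

$$y_1=\frac{\hat v_0-\hat v_1(X)}{\alpha_x}+\delta_x,\qquad y_2=y_1+\frac{\hat v_1(X)-R}{\alpha_c(X)}+\delta_c,$$

$$\Gamma_f(X,R)=\hat v_0+(\alpha_x-\alpha_c(X))(1-e^{y_1})+\alpha_c(X)(1-e^{y_2}).$$

Suppose we have $n$ independent observations logged by a known policy $\pi_0\ge\epsilon_\pi$. Fix a finite class $\mathcal C$ of pairs $(\pi,f)$, with $\pi$ deterministic and $|\Gamma_f|\le B$. The algorithm returns the pair $(\hat\pi,\hat f)\in\mathcal C$ that maximizes

$$\hat\Gamma(\pi,f)=\frac1n\sum_{i=1}^n\frac{\mathbb 1\{A_i=\pi(X_i)\}}{\pi_0(A_i\mid X_i)}\,\Gamma_f(X_i,R_i).$$

**Theorem 4** (Validity under misspecification). *For every deterministic $\pi$, $W(\pi)=\sup_f\mathbb E_{P^\pi}\Gamma_f$, where $f$ ranges over all critics. Let $e_n=(B/\epsilon_\pi)\sqrt{2\log(2|\mathcal C|/\beta)/n}$. With probability at least $1-\beta$,*

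$$V(\hat\pi)\ge W(\hat\pi)\ge\hat\Gamma(\hat\pi,\hat f)-e_n\ge\max_{(\pi,f)\in\mathcal C}\mathbb E_{P^\pi}\Gamma_f-2e_n.$$

The context law may be continuous and unknown. A poor critic lowers the reported bound but cannot invalidate it. By identity (14) below, errors in $\hat v_0$ and $\hat v_1$ enter only at second order.

## 6 Examples and Discussion

**Different sets, one guarantee.** Let rewards be independent fair coin flips. Consider the sets $\ell\le3/2$, $\chi^2\le1/2$ and $\mathrm{KL}\le\log(3/2)$. Their long-run factored values are $0.25$, about $0.146$ and about $0.084$. All three have capacity $\log(3/2)$, so with hidden features all three guarantees tend to the last value.

**The collapse also affects KL sets.** Take one action and three states, with reward one in state 3 and zero elsewhere. Start in state 1. Let the transition row be $(0.05,0.9,0.05)$ from state 1 and $(0.25,0.05,0.7)$ from the other two states. Use KL radius 1.

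The path $2,1,2,1,\dots$ costs alternately $\log(10/9)$ and $\log4$. Its point mass satisfies (2), so $W=0$.

Without hidden features, an event of probability at most $0.3<e^{-1}$ keeps probability at most $1-\epsilon$, for a fixed $\epsilon>0$. So each transition avoids state 1 with probability at least $\epsilon$, and the next one then reaches state 3 with probability at least $\epsilon$. Hence $\liminf_T V\ge\epsilon^2$.

**When factoring still helps.** In a single bandit round, nothing is lost if the optimal factored dual variables already satisfy $\alpha_c\le\alpha_x$.

On the other hand, write $J_\delta$ for the joint value at radius $\delta$. The joint ball of radius $\delta_x$ satisfies (3), so $W\le J_{\delta_x}$. The map $\delta\mapsto J_\delta$ is convex, and Pinsker's inequality gives $J_0-J_\delta\le\sqrt{\delta/2}$. For $\delta_x>0$, it follows that

$$0\le W-J_{\delta_x+\delta_c}\le\delta_c/\sqrt{2\delta_x}.$$

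The main experiments of Mu et al. use $\delta_c=0.001$. At $\delta_x=0.1$, the surviving advantage over joint DRO is below $0.0023$.

**Binary rewards.** Here $J$ is a nondecreasing function of the mean reward, which is the degeneracy found by Hu et al. [2018]. Suppose $\pi$ has the same success probability in every context. Its joint worst case leaves $X$ unchanged and has constant conditional KL, so it satisfies (3). Thus $W(\pi)=J(\pi)\le J(\pi')\le W(\pi')$ for every $\pi'$ whose mean reward is at least as large.

Factored DRO can prefer a uniformly good policy to an uneven one with a higher mean. That preference depends on restricting what the unrecorded features can be.

**Limitations.** Theorems 1, 2 and 4 concern deterministic policies. Theorem 3 covers all policies but needs Assumption 1, and we do not claim that its rate is optimal. The constant $B$ can be exponential in $1/\alpha_c$. All results take the worst case over hidden features, and knowledge that limits those features can justify a larger value.

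## 7 Conclusion

When features are missing, an adversary can carry unused budget from one stage to the next. For KL sets we described the effect exactly, through a stopping-time constraint and ordered dual variables. Over long horizons in mixing environments, the same effect removes the differences between uncertainty sets of equal capacity, and the remaining guarantee is that of joint KL-DRO.

## A Proofs

### A.1 Results from Prior Work

**Lemma 1** (Gibbs principle and KL duality; see Hu and Hong [2013]). *For bounded $f$ and $\alpha>0$,*

$$\min_q\{\mathbb E_qf+\alpha\mathrm{KL}(q\|p)\}=-\alpha\log\mathbb E_pe^{-f/\alpha},$$

*and the minimizer is the tilt $dq/dp\propto e^{-f/\alpha}$. Moreover,*

$$\inf_{\mathrm{KL}(q\|p)\le\delta}\mathbb E_qf=\sup_{\alpha>0}\{-\alpha\log\mathbb E_pe^{-f/\alpha}-\alpha\delta\}.$$

**Lemma 2** (Snell envelope). *For an integrable adapted sequence $Y_t$, put $S_T=Y_T$ and $S_t=\max\{Y_t,\mathbb E[S_{t+1}\mid\mathcal F_t]\}$. Then $\mathbb ES_1=\max_\tau\mathbb EY_\tau$.*

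**Lemma 3** (Lagrange multipliers; Luenberger [1969], §8.3). *Let $f,f_1,\dots,f_k$ be real convex functions on a convex set, with all $f_j<0$ at some point. If $f^*=\inf\{f:f_1,\dots,f_k\le0\}$ is finite, then there are $\theta_j\ge0$ with $f+\sum_j\theta_jf_j\ge f^*$ on the whole set.*

### A.2 Proof of Theorem 1

We first record a standard filtering construction.

**Lemma 4** (Continuous revelation). *On an extension of the probability space, there is a filtration $(\mathcal I_s)_{0\le s\le T}$ with $\mathcal I_0$ trivial and the following properties. At each integer $t$, $\mathcal I_t$ is generated, up to null sets, by $\mathcal F_t$ and noise independent of $Z$. For every integrable $f(Z)$, the martingale $\mathbb E[f(Z)\mid\mathcal I_s]$ has a continuous version.*

*Proof.* Embed each $Z_t$ in $[0,1]$ by a Borel injection. Take Brownian motions $B^1,\dots,B^T$, independent of each other and of $Z$, and put $\xi^t_\theta=\theta Z_t+B^t_\theta$.

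For $s\in[t-1,t)$, let $\mathcal I_s$ be generated by $\mathcal I_{t-1}$ and the path of $\xi^t$ up to $\theta=(s-t+1)/(t-s)$. Let $\mathcal I_t$ be generated by all of these, and add null sets throughout. Since $\xi^t_\theta/\theta\to Z_t$, we have $\mathcal I_t=\sigma(Z_{\le t},B^1,\dots,B^t)$ up to null sets.

Write $f_t(Z_{\le t})=\mathbb E[f(Z)\mid\mathcal F_t]$. For $s\in[t-1,t)$, Bayes' formula gives

$$\mathbb E[f(Z)\mid\mathcal I_s]=\frac{\int f_t(Z_{<t},z)\,e^{z\xi^t_\theta-z^2\theta/2}\,P(dz\mid Z_{<t})}{\int e^{z\xi^t_\theta-z^2\theta/2}\,P(dz\mid Z_{<t})}.$$

This is continuous in $s$ by dominated convergence. As $s\uparrow t$, it tends to $f_t(Z_{\le t})$ by martingale convergence. ∎

For $x\ge0$, define $\Phi_t(x)=x\log x-\Delta_tx$ in the KL case and $\Phi_t(x)=x^me^{-(m-1)\Delta_t}$ in the Rényi case. These functions are continuous, convex and bounded below, and $\Phi_t\le\Phi_{t-1}$. For $x>0$ and $\ell\ge0$ with mean one, direct expansion gives

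$$\mathrm{law}(\ell)\in\mathcal L_t\iff\mathbb E\,\Phi_t(x\ell)\le\Phi_{t-1}(x).\tag{8}$$

At $x=0$ the right-hand inequality always holds. In both cases, the condition in the theorem says that $Q\ll P$ and

$$\mathbb E_P\Phi_\tau(L_\tau)\le\Phi_0(1)\quad\text{for every }\tau.\tag{9}$$

**Necessity.** Take an admissible shift of a refinement, and let $\tilde L_t$ be the product of its first $t$ density ratios. By (8), $\Phi_t(\tilde L_t)$ is a supermartingale under the unshifted refinement. Also $L_t=\mathbb E[\tilde L_t\mid\mathcal F_t]$. Jensen's inequality on each event $\{\tau=t\}$, followed by optional stopping, gives

$$\mathbb E\Phi_\tau(L_\tau)\le\mathbb E\Phi_\tau(\tilde L_\tau)\le\Phi_0(1).$$

**Sufficiency.** Assume (9). Then $Y_t=\Phi_t(L_t)$ is integrable. Let $S$ be its Snell envelope, and define the martingale

$$M_t=\Phi_0(1)+\sum_{j\le t}\big(S_j-\mathbb E[S_j\mid\mathcal F_{j-1}]\big).$$

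By Lemma 2, $\mathbb ES_1\le\Phi_0(1)$. Induction then gives $M_t\ge S_t\ge\Phi_t(L_t)$.

Let $M(s)$ and $L(s)$ be continuous versions of $\mathbb E[M_T\mid\mathcal I_s]$ and $\mathbb E[L_T\mid\mathcal I_s]$. They agree with $M_t$ and $L_t$ at the integers. Define

$$\sigma_t=T\wedge\inf\{s\ge t:M(s)\le\Phi_t(L(s))\},\qquad U_t=L(\sigma_t).$$

The $\sigma_t$ are stopping times for $(\mathcal I_s)$, with $\sigma_0=0$ and $\sigma_T=T$. They are nondecreasing because $\Phi_t\le\Phi_{t-1}$. Since $M(t)\ge\Phi_t(L(t))$ and the paths are continuous,

$$\Phi_t(U_t)\le M(\sigma_t),\quad\text{with equality if }\sigma_t<T.$$

On $\{\sigma_{t-1}<T\}$, optional sampling therefore gives

$$\mathbb E[\Phi_t(U_t)\mid\mathcal I_{\sigma_{t-1}}]\le M(\sigma_{t-1})=\Phi_{t-1}(U_{t-1}).$$

On $\{\sigma_{t-1}=T\}$ we have $U_t=U_{t-1}$, so $\Phi_t(U_t)\le\Phi_{t-1}(U_{t-1})$.

Put $\mathcal G_t=\sigma(Z_{\le t},U_{\le t})\subseteq\mathcal I_{\sigma_t}$. By the tower property, $\Phi_t(U_t)$ is a $\mathcal G$-supermartingale. Likewise, $U_t$ is a nonnegative $\mathcal G$-martingale with $U_0=1$ and $U_T=L_T$.

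Let $\tilde p_t$ be the conditional law of $(Z_t,U_t)$ given $\mathcal G_{t-1}$. Where $U_{t-1}>0$, shift it by the density $U_t/U_{t-1}$. By (8), this is admissible at almost every such history. At all other histories, use no shift. The product of the densities is almost surely $U_T=L_T$, so the recorded law is $Q$.

It remains to define the environment for other policies. Use these kernels while the actions agree with $\pi$. From the first disagreement onward, use the nominal kernels, constant hidden features and no shift. Actions depend only on the recorded history and independent randomization, so they carry no further information about the hidden features. Under every policy, $Z_t$ therefore has its nominal conditional law, and we have a refinement. ∎

### A.3 Proof of Theorem 2

Let $\mathcal D$ be the set of $P$-densities $L$ with $\mathbb E_P[L\log L]<\infty$, and put $\Xi_\tau(L)=\mathbb E_P\Phi_\tau(L_\tau)$. Theorem 1 says that

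$$W(\pi)=\inf\{\mathbb E_P[LG]:L\in\mathcal D,\ \Xi_\tau(L)\le0\text{ for all }\tau\}.$$

For ordered $\alpha$, put $\alpha_{T+1}=0$ and $d_t=\alpha_t-\alpha_{t+1}$. Each $d_t$ is nonnegative and $\mathcal F_t$-measurable. For $dQ=L\,dP$, summation by parts gives

$$\mathcal A(L,\alpha):=\mathbb E_QG+\sum_t\mathbb E_P[d_t\Phi_t(L_t)]=\mathbb E_Q\Big[G+\sum_t\alpha_t\Big(\log\frac{L_t}{L_{t-1}}-\delta_t\Big)\Big].$$

Apply Lemma 1 conditionally, from $t=T$ down to $t=1$. It gives $\min_{L\in\mathcal D}\mathcal A(L,\alpha)=v_0^\alpha$. The minimizing law $Q^\alpha$ has

$$\log L_t^\alpha=\sum_{j\le t}\Big(\frac{v_{j-1}^\alpha-v_j^\alpha}{\alpha_j}+\delta_j\Big).\tag{10}$$

**Weak duality.** For $0<\theta<\alpha_1$, the time $\tau_\theta=\max\{t:\alpha_t>\theta\}$ is a stopping time. The set of $\theta$ with $\tau_\theta=t$ has length $d_t$, so

$$\sum_t\mathbb E_P[d_t\Phi_t(L_t)]=\int_0^{\alpha_1}\Xi_{\tau_\theta}(L)\,d\theta.$$

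This is nonpositive for feasible $L$. Hence $v_0^\alpha\le W(\pi)$.

**Strong duality.** Fix $w_0<W(\pi)$. For $\epsilon>0$ and a finite set $\mathcal T$ of stopping times containing $T$, let

$$\mathcal K(\epsilon,\mathcal T)=\{L\in\mathcal D:\mathbb E_P[LG]\le w_0,\ \Xi_\tau(L)\le\epsilon\text{ for }\tau\in\mathcal T\}.$$

Each $\Xi_\tau$ is convex, and lower semicontinuous in $L^1(P)$ by Fatou's lemma. The constraint at $T$ bounds $\mathbb E_P[L\log L]$. So each $\mathcal K(\epsilon,\mathcal T)$ is closed, convex and uniformly integrable, and hence weakly compact by the Dunford–Pettis theorem.

The intersection of all these sets is empty, and every finite intersection contains another set of the family. Therefore some $\mathcal K(\epsilon,\mathcal T)$ is empty.

Since $\Xi_\tau(1)\le0<\epsilon$, Lemma 3 gives $\theta_\tau\ge0$ such that

$$\mathbb E_P[LG]+\sum_{\tau\in\mathcal T}\theta_\tau\Xi_\tau(L)\ge w_0\quad\text{for all }L\in\mathcal D.$$

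For $\epsilon'>0$, the sequence $\alpha_t=\epsilon'+\sum_\tau\theta_\tau\mathbb 1\{\tau\ge t\}$ is ordered. It satisfies

$$\mathcal A(L,\alpha)\ge w_0+\epsilon'\Xi_T(L)\ge w_0-\epsilon'\Delta_T.$$

Thus $v_0^\alpha\ge w_0-\epsilon'\Delta_T$. Let $\epsilon'\downarrow0$ and $w_0\uparrow W(\pi)$.

To obtain (5) and (6), maximize over $\alpha_c(x)$ pointwise among finitely many rational multiples of $\alpha_x$ in $(0,\alpha_x]$. This choice is measurable and ordered. Enlarge the finite set and apply dominated convergence. ∎

### A.4 Proof of Theorem 3

Let $\mathcal B_\alpha$ be the operator on the right of (7), and write $\mathrm{osc}(f)=\sup f-\inf f$. The next lemma uses the span-contraction method of Di Masi and Stettner [1999]. We include the proof because we need constants that are uniform in $\alpha$.

**Lemma 5** (Bellman solutions). *Equation (7) has solutions with $g_\alpha\in[0,1]$ and $\|h_\alpha\|_\infty\le\mathrm{osc}(h_\alpha)\le H$. They satisfy*

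$$\|\mathcal B_\alpha^T0-Tg_\alpha\|_\infty\le H,\qquad\|h_\alpha-h_{\alpha'}\|_\infty\le H^2|\log(\alpha/\alpha')|.$$

*The first bound also holds when the action is fixed to $\pi_\alpha$.*

*Proof.* Fix bounded $h,h'$ and a pair $(z,a)$. Replacing $h'$ by $h$ changes the expression in braces in (7) by $\int_0^1\mathbb E_{q_\theta}[h-h']\,d\theta$. Here $q_\theta$ is the tilt of $p(\cdot\mid z,a)$ by $e^{-(\theta h+(1-\theta)h')/\alpha}$.

By Assumption 1, the tilts at any two pairs satisfy $q_\theta\ge c^2q'_\theta$. Their expectations of $h-h'$ therefore differ by at most $(1-c^2)\,\mathrm{osc}(h-h')$. A difference of maxima lies between the smallest and largest of the differences, so

$$\mathrm{osc}(\mathcal B_\alpha h-\mathcal B_\alpha h')\le(1-c^2)\,\mathrm{osc}(h-h').$$

The contraction theorem on bounded measurable functions modulo constants gives a solution of (7), with $\mathrm{osc}(h_\alpha)\le c^{-2}\mathrm{osc}(\mathcal B_\alpha0)\le H$. Normalize all $h_\alpha$ to vanish at one reference state.

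We have $\mathcal B_\alpha^Th_\alpha=Tg_\alpha+h_\alpha$. The operator is monotone and commutes with adding constants, which gives the first bound. The same argument applies with the action fixed to $\pi_\alpha$. Since $0\le\mathcal B_\alpha^T0\le T$ for all $T$, we get $g_\alpha\in[0,1]$.

If $\mathrm{osc}(h)\le H$, the derivative of $-\alpha\log\mathbb E_pe^{-h/\alpha}$ in $\alpha$ is the relative entropy of the tilt, which lies in $[0,H/\alpha]$. Hence

$$\mathrm{osc}(h_\alpha-h_{\alpha'})\le c^{-2}\,\mathrm{osc}(\mathcal B_\alpha h_\alpha-\mathcal B_{\alpha'}h_\alpha)\le H^2|\log(\alpha/\alpha')|.\qquad∎$$

In particular, $\gamma$ is convex and takes values in $[0,1]$ on $(0,\infty)$, so it is continuous there.

**Part (a).** Backward induction gives

$$\sup_\pi\big\{-\alpha\log\mathbb E_{P^\pi}e^{-TG/\alpha}\big\}=(\mathcal B_\alpha^T0)(Z_0).$$

By Lemma 1,

$$T\sup_\pi J(\pi)=\sup_{\alpha>0}\{(\mathcal B_\alpha^T0)(Z_0)-\alpha T\delta\}.$$

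Lemma 5 now gives the first claim. Its fixed-policy version gives $J(\pi_\alpha)\ge g_\alpha-\alpha\delta-H/T$, and (1) gives the second claim.

**Part (b).** In this part, write $\delta=\delta_\nu$ and $\gamma=\gamma(\delta_\nu)$. Let $b$ be the largest value of $|\log u|$ over the positive atoms of $\nu$. Set

$$\lambda_0=\frac{\delta}{2(1+H)},\qquad K=H+\frac{b+\delta}{\lambda_0},\qquad\eta=\sqrt{\frac{\log T}{T}},\qquad\varepsilon=e^{\lambda_0H-\lambda_0/\eta}.$$

By enlarging $C$, we may assume that $T$ is large enough for $\eta K\le1/2$ and $\varepsilon\le\min\{1/2,\delta/4\}$.

*Step 1: the environment.* At stage $t$, draw $U_t\sim\nu$ and, independently,

$$Z_t\sim k_t(z)\,p(dz\mid Z_{t-1},A_t).$$

The strictly positive density $k_t$ depends on $(Z_{<t},A_{\le t},U_{<t})$ and is defined below. The shift replaces $\nu(du)$ by $u\,\nu(du)$ and changes nothing else. Its density ratio at stage $t$ is $U_t$, whose law is $\nu$, so it is admissible.

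Define the balance

$$w_t=\sum_{j\le t}\big(\log U_j-\log k_j(Z_j)\big)\in[-\infty,\infty),\qquad w_0=0.$$

Put $\lambda(w)=\max\{\lambda_0,\eta w\}$. For $t\ge1$, let $\lambda_t=\lambda(w_{t-1})$ and $h^t=h_{1/\lambda_t}$.

Call stage $t$ *active* if $\eta w_{t-1}\ge\lambda_0$. At an active stage, let

$$k_t(z)=\frac{e^{-\lambda_th^t(z)}}{\int e^{-\lambda_th^t}\,dp(\cdot\mid Z_{t-1},A_t)}.$$

To define $k_t$ at inactive stages, fix the recorded history and consider the following measure on $u=(u_1,\dots,u_{t-1})$:

$$\mu_t(du)=\prod_{j<t}k_j(Z_j)\ \nu^{\otimes(t-1)}(du).$$

Assume inductively that $\mu_t$ has total mass one, which is trivial for $t=1$. Let $E_t$ be the set of $u$ that make stage $t$ active, and put

$$\omega_t(z)=\int_{E_t}k_t(z)\,\mu_t(du).$$

On $E_t$ we have

$$k_t\le e^{\eta Hw_{t-1}},\qquad\prod_{j<t}k_j(Z_j)=e^{-w_{t-1}}\prod_{j<t}u_j,\qquad w_{t-1}\ge\lambda_0/\eta.$$

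Since $\eta H<1$ and $\nu$ has mean one,

$$\omega_t(z)\le e^{-(1-\eta H)\lambda_0/\eta}\int\prod_{j<t}u_j\ \nu^{\otimes(t-1)}(du)=\varepsilon.$$

Also $\mu_t(E_t)=\int\omega_t\,dp(\cdot\mid Z_{t-1},A_t)\le\varepsilon$. At an inactive stage, let

$$k_t(z)=\frac{1-\omega_t(z)}{1-\mu_t(E_t)}.$$

This is a probability density with $|\log k_t|\le2\varepsilon\le\delta/2$. For every $z$,

$$\int k_t(z)\,\mu_t(du)=\omega_t(z)+1-\omega_t(z)=1.$$

So $\mu_{t+1}$ has mass one, which completes the induction. All kernels are measurable, because $\alpha\mapsto h_\alpha$ is continuous in the supremum norm.

Let $\pi$ be any policy that uses only the recorded history. Before the shift, the full trajectory has density $\prod_tk_t(Z_t)$ with respect to $P^\pi\otimes\nu^{\otimes T}$. Integrating out the hidden features gives the total mass of $\mu_{T+1}$, which is one. The environment is therefore a refinement.

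*Step 2: a one-stage inequality.* Work under the shift, with any policy, including one that sees $U_{<t}$. Let $\mathbb E_t$ condition on the full past and on $A_t$. Write $r_t=r(Z_{t-1},A_t)$, $D_t=w_t-w_{t-1}$ and $\kappa_t=\mathbb E_t\log k_t(Z_t)\ge0$. Then $\mathbb E_tD_t=\delta-\kappa_t$. We claim that

$$r_t+\mathbb E_th^t(Z_t)-h^t(Z_{t-1})\le\gamma+\mathbb E_tD_t/\lambda_t.\tag{11}$$

At an active stage, Lemma 1 and (7) give, for any action,

$$r_t+\mathbb E_th^t(Z_t)+\kappa_t/\lambda_t\le g_{1/\lambda_t}+h^t(Z_{t-1}).$$

Since $g_{1/\lambda_t}\le\gamma+\delta/\lambda_t$, this proves (11).

At an inactive stage, the left side of (11) is at most $1+H$. The right side is at least $\delta/(2\lambda_0)=1+H$, because $\kappa_t\le\delta/2$ and $\gamma\ge0$.

*Step 3: summation.* Under the shift, $|\log U_t|\le b$ almost surely. Hence

$$|D_t|\le b+\delta+\lambda_tH\le K\lambda_t.$$

The function $\lambda(\cdot)$ is $\eta$-Lipschitz. For $w$ between $w_{t-1}$ and $w_t$, it follows that $|\lambda(w)-\lambda_t|\le\eta K\lambda_t\le\lambda_t/2$. Thus

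$$|1/\lambda(w)-1/\lambda_t|\le2\eta K/\lambda_t,\qquad|\log(\lambda_{t+1}/\lambda_t)|\le2\eta K.$$

Define the increasing concave function $\Psi(w)=\int_0^wdx/\lambda(x)$. The last two bounds and Lemma 5 give

$$D_t/\lambda_t\le\Psi(w_t)-\Psi(w_{t-1})+2\eta K^2,\qquad\|h^{t+1}-h^t\|_\infty\le2\eta KH^2.\tag{12}$$

Sum (11) over $t$, take expectations and telescope using (12):

$$\mathbb E\sum_tr_t\le T\gamma+\mathbb E\Psi(w_T)+2\eta T(K^2+KH^2)+2H.\tag{13}$$

Since $\mathbb Ew_T\le\delta T$, Jensen's inequality gives

$$\mathbb E\Psi(w_T)\le\Psi(\delta T)\le\eta^{-1}\big(1+\log_+(\eta\delta T/\lambda_0)\big).$$

With our choice of $\eta$, every term after $T\gamma$ in (13) is $O(\sqrt{T\log T})$. The constants depend only on $c$ and $\nu$. Dividing by $T$ proves (b).

**Part (c).** Take $\ell$ with law in $\mathcal L$. Condition it on an increasing sequence of finite partitions that generate $\sigma(\ell)$. The resulting laws have finite support and lie in $\mathcal L$. By martingale convergence, Fatou's lemma and Jensen's inequality, their entropies converge to $\mathbb E[\ell\log\ell]$.

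So $\delta_\nu$ can be taken arbitrarily close to the capacity. Combine (a), (b) and the continuity of $\gamma$. For the sets in Table 1, a two-point law attains the capacity, which gives the rate. ∎

### A.5 Extensions of Theorem 3

**Short memory.** The constants in (b) do not depend on the initial state. Restart the construction every $N\ge2$ stages and discard the earlier hidden features. This is again a refinement with an admissible shift. Under it, every policy satisfies, for every $T$,

$$\mathbb E\sum_{t\le T}r_t\le T\big(\gamma(\delta_\nu)+C\sqrt{\log N/N}\big)+N.$$

**Discounting.** For a discount factor $\zeta\in(0,1)$,

$$(1-\zeta)\sum_{t\ge1}\zeta^{t-1}r_t=(1-\zeta)^2\sum_{T\ge1}\zeta^{T-1}\sum_{t\le T}r_t.$$

Apply (a) and the preceding bound to each partial sum. The optimal discounted guarantee lies between

$$\gamma(\delta)-(1-\zeta)H\quad\text{and}\quad\gamma(\delta_\nu)+C\sqrt{\log N/N}+(1-\zeta)N.$$

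Let $\zeta\to1$, then $N\to\infty$, then $\delta_\nu\to\delta$.

**Repeated bandit rounds.** Assume $0<\delta_x+\delta_c<\infty$. Under a fixed deterministic policy, the pairs $Z_t=(X_t,R_t)$ are i.i.d. They form a one-action process with $c=1$ and $g_\alpha=-\alpha\log\mathbb Ee^{-R/\alpha}$. Crediting each reward one round later changes the average by at most $1/T$. By Lemma 1, $\gamma(\delta)=J_\delta(\pi)$.

The chain rule bounds the relative entropy per round by $\delta_x+\delta_c$, so (a) applies with this value. For (b), draw one independent hidden coin with the context and another with the reward, each from its own uncertainty set. Use their product as $U_t$. The two entropies add, and the proof is otherwise unchanged. Extend the environment to other policies as at the end of Appendix A.2. ∎

### A.6 Proof of Theorem 4

Fix a critic, and put $d_1=\alpha_x-\alpha_c(X)$ and $d_2=\alpha_c(X)$. Let $x_t=y_t-\log L_t^\alpha$, with $L^\alpha$ given by (10). Direct substitution gives

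$$d_1+d_2=\alpha_x,\qquad d_1x_1+d_2x_2=\hat v_0-v_0^\alpha.$$

Both $d_t$ and $x_t$ are $\mathcal F_t$-measurable, so $\mathbb E_P[d_te^{y_t}]=\mathbb E_{Q^\alpha}[d_te^{x_t}]$. Therefore

$$\mathbb E_P\Gamma_f=v_0^\alpha-\sum_{t=1}^2\mathbb E_{Q^\alpha}\big[d_t(e^{x_t}-1-x_t)\big].\tag{14}$$

The sum is nonnegative because the dual variables are ordered. It vanishes when $\hat v_0=v_0^\alpha$ and $\hat v_1=v_1^\alpha$. Theorem 2 then gives $\sup_f\mathbb E_P\Gamma_f=W(\pi)$.

Each summand of $\hat\Gamma(\pi,f)$ has mean $\mathbb E_{P^\pi}\Gamma_f$ and absolute value at most $B/\epsilon_\pi$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ every estimate in $\mathcal C$ is within $e_n$ of its mean. On this event, the stated inequalities follow from (1) and the definition of $(\hat\pi,\hat f)$. ∎
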